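\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\eps}{\varepsilon}
\newcommand{\bGam}{\bm{\Gamma}}
\newcommand{\bLam}{\bm{\Lambda}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\bOm}{\bm{\Omega}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bchi}{\bm{\chi}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bell}{\bm{\ell}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bB}{\mathbf{B}}
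\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}

\title{Cross-Sectional Band-Pass Filtering:\\ A Least Squares Proof of Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper concerns the recovery of the low-pass component of a high-dimensional time series from current observations. Giovannelli, Lippi and Proietti (2023) state that the estimator based on smooth generalized principal components is consistent as the cross-section grows. We give a proof that consists of one least squares regression, uses no eigenvalue perturbation theory, and bounds the error in every finite cross-section. It takes the numbers of low-pass and high-pass factors to be the ranks of the corresponding covariance matrices. We show that this condition is necessary, so that the proof covers every case in which the statement is true. Under a literal reading of the original assumptions the statement is false; in particular, it fails whenever the factors follow a vector autoregression.
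\end{abstract}

\section{Introduction}

A real time indicator of underlying growth has to remove short-run fluctuations at the end of the sample, where the future observations required by a two-sided filter (Baxter and King, 1999) are missing. They can be replaced by forecasts, as in Christiano and Fitzgerald (2003). Altissimo et al.\ (2010) proposed instead to smooth by averaging across a large panel, with weights given by generalized principal components. The latter had been shown by Forni et al.\ (2005) to recover the common component of a dynamic factor model.

The theory of this cross-sectional filter is the subject of Giovannelli, Lippi and Proietti (2023, GLP henceforth). Their Propositions 1 and 3 derive the optimal linear estimators of the common component and of its low-pass part. Their Propositions 2 and 4 assert that these estimators are consistent. The main result is Proposition 4, on the low-pass part, and the only argument for it that we know of is GLP's. It estimates generalized eigenvalues from ordinary ones, by means of Weyl's inequalities and an inequality for the eigenvalues of a matrix product.

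This paper makes two contributions. First, we show that the eigenvalue analysis can be dispensed with. When the low-pass and the high-pass loadings are placed side by side, they form the loading matrix of an ordinary factor model. A least squares regression on that matrix recovers the low-pass component, and the optimal estimator cannot do worse. The argument takes a few lines and treats the common and the low-pass components at once.

Secondly, we determine when the result is true. GLP require that \emph{at least} $r_\phi$ low-pass and $r_\psi$ high-pass eigenvalues diverge, while their proof uses that \emph{exactly} so many do. Under the first reading their Proposition 4 is false, and so we do not prove it in that form. We prove it under the second reading, and we show that this reading is necessary for the conclusion. It is also restrictive, as it excludes the autoregressive factor dynamics that GLP adopt. Their Propositions 1--3 are obtained with no additional hypothesis.

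The tools are classical. The mean square convergence of factor predictors is studied by Schneeweiss and Mathes (1995) and Krijnen (2004), and recovering factors by cross-sectional averaging is the theme of Chamberlain and Rothschild (1983). The comparison between least squares and linear projection estimators of the factors is standard; see Barigozzi, Fresoli and Ruiz (2026) for a recent account. What we add is the reduction of the low-pass problem to that comparison, together with the converse. Like GLP's propositions, ours treat the covariance matrices as known.

The paper is arranged as follows. Section \ref{sec:model} sets out the model, and section \ref{sec:est} states the optimality and consistency results. Section \ref{sec:scope} gives the converse and two examples, and section \ref{sec:concl} concludes. The proofs are in the Appendix; the main one is in Appendix \ref{app:2}.

\section{The Factor Model \label{sec:model}}

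Let $\bx_t=(x_{1t},\ldots,x_{nt})'$ collect the first $n$ members of an infinite panel of series with zero mean and unit variance. We write
\begin{equation}\label{eq:model}
\bx_t=\bchi_t+\bxi_t,\qquad \bchi_t=\bphi_t+\bpsi_t,
\end{equation}
where $\bchi_t$ is the common component, $\bxi_t$ the idiosyncratic component, and $\bphi_t$ and $\bpsi_t$ are the low-pass and high-pass parts of $\bchi_t$. The processes $\bphi_t$, $\bpsi_t$ and $\bxi_t$ are covariance stationary, have zero mean and are mutually orthogonal. Their entries do not depend on $n$.

For $a=x,\chi,\phi,\psi,\xi$, we denote by $\bGam^a$ the covariance matrix of the corresponding vector and by $\mu_j^a$ its $j$-th largest eigenvalue. Inequalities between symmetric matrices refer to the positive semidefinite order.

\subsection{Specification}

\begin{assumption}\label{ass:1}
\leavevmode
\begin{description}
\item[a)] The variables $\chi_{it}$, $i\in\mathbb{N}$, span a space of finite dimension $r$, and $\mu_r^\chi\to\infty$ as $n\to\infty$.
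\item[b)] $\bGam^x$ is nonsingular and $\sup_n\mu_1^\xi<\infty$.
\end{description}
\end{assumption}

These conditions are part of GLP's specification: the bound on $\mu_1^\xi$ follows by integrating their bound on the idiosyncratic spectrum. Their other conditions, on the dynamic eigenvalues of $\bchi_t$ and on eigenvalues being distinct, are not needed. Throughout, $n>r$ is large enough that $\mu_r^\chi>0$, and we set
$$\eps_n=\mu_1^\xi/\mu_r^\chi,$$
which tends to zero.

\begin{assumption}\label{ass:2}
The integers $r_\phi\geq1$ and $r_\psi\geq0$ sum to $r$, and $\mu^\phi_{r_\phi}\to\infty$. If $r_\psi>0$, then also $\mu^\psi_{r_\psi}\to\infty$.
\end{assumption}

This is GLP's Assumption 2, except that we admit $r_\psi=0$. The common component is then the special case $\bphi_t=\bchi_t$, $\bpsi_t=\mathbf{0}$, $r_\phi=r$.

GLP go on to treat $r_\phi$ as the dimension of the space spanned by $\bphi_t$, and their proof claims that $\mu^\phi_{r_\phi+1}$ is bounded. Neither property follows from Assumption \ref{ass:2}. We therefore state the \emph{rank condition} explicitly:
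\begin{equation}\tag{R}\label{eq:R}
\rank\bGam^\phi=r_\phi,\qquad \rank\bGam^\psi=r_\psi,\qquad\text{for all large }n.
\end{equation}
It holds automatically for the common component. By Proposition \ref{prop:3} below, it says precisely that $r_\phi$ and $r_\psi$ are the numbers of diverging eigenvalues.

\section{Linear estimation of the low-pass component \label{sec:est}}

\subsection{Optimality in a finite cross-section}

Let $\bz_1,\ldots,\bz_n$ be generalized eigenvectors of the pair $(\bGam^\phi,\bGam^x)$, so that
$$\bGam^\phi\bz_j=m_j\bGam^x\bz_j,\qquad \bz_i'\bGam^x\bz_j=\delta_{ij},\qquad 1\geq m_1\geq\cdots\geq m_n\geq0.$$
The bounds on $m_j$ reflect $\mathbf{0}\leq\bGam^\phi\leq\bGam^x$. Put $\bZ=[\bz_1,\ldots,\bz_{r_\phi}]$ and $\bM=\diag(m_1,\ldots,m_{r_\phi})$. The entries of $\bZ'\bx_t$ are the smooth generalized principal components. GLP's estimator and its proposed limiting form are, respectively,
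$$\tilde\bphi_t=\bGam^x\bZ\bM\bZ'\bx_t,\qquad \bar\bphi_t=\bGam^x\bZ\bZ'\bx_t.$$

The first proposition contains GLP's Propositions 1 and 3. It is a standard fact of reduced rank regression (Eckart and Young, 1936; Izenman, 1975), proved here for completeness.

\begin{proposition}\label{prop:1}
Let $\bGam^x$ be nonsingular.
\begin{description}
\item[a)] $\tilde\bphi_t$ is the linear projection of $\bphi_t$ on $\bZ'\bx_t$, and
\begin{equation}\label{eq:mse}
\Var(\bphi_t-\tilde\bphi_t)=\bGam^\phi-\bGam^\phi\bZ\bZ'\bGam^\phi.
\end{equation}
\item[b)] If $\rank\bGam^\phi\leq r_\phi$, then $\tilde\bphi_t$ is the linear projection of $\bphi_t$ on $\bx_t$. Hence $\Var(\bphi_t-\tilde\bphi_t)\leq\Var(\bphi_t-\bB\bx_t)$ for every $n\times n$ matrix $\bB$.
\item[c)] Whatever the rank of $\bGam^\phi$, the choice $\bB\bx_t=\tilde\bphi_t$ minimizes both the trace and the largest eigenvalue of $(\bGam^x)^{-1}\Var(\bphi_t-\bB\bx_t)$ subject to $\rank\bB\leq r_\phi$.
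\end{description}
\end{proposition}
\begin{proof}
Given in Appendix \ref{app:1}.
\end{proof}

\subsection{Consistency}

By part b), an upper bound on the error of \emph{any} linear estimator is also a bound on the error of $\tilde\bphi_t$. Applying this to least squares gives the main result.

\begin{proposition}\label{prop:2}
Under Assumption \ref{ass:1} and condition \eqref{eq:R}, with $r_\phi+r_\psi=r$, for all large $n$
\begin{equation}\label{eq:main}
\Var(\bphi_t-\tilde\bphi_t)\leq\eps_n\bGam^\phi,\qquad
\Var(\bar\bphi_t-\tilde\bphi_t)\leq\eps_n^2\bGam^x.
\end{equation}
Moreover, $\bM\to\bI_{r_\phi}$. In particular $\tilde\phi_{it}-\phi_{it}$ and $\tilde\phi_{it}-\bar\phi_{it}$ converge to zero in mean square, uniformly in $i\leq n$, and therefore in probability.
\end{proposition}
\begin{proof}
Given in Appendix \ref{app:2}.
\end{proof}

These are the two assertions of GLP's Proposition 4 and, for $\bpsi_t=\mathbf{0}$, of their Proposition 2. Convergence also holds in their norm $\|\bv\|_\Gamma^2=\bv'(\bGam^x)^{-1}\bv$, since \eqref{eq:main} gives $\E\|\bphi_t-\tilde\bphi_t\|_\Gamma^2\leq r_\phi\eps_n$ and hence, as $\bar\bphi_t-\tilde\bphi_t$ involves only $r_\phi$ components, $\E\|\bar\bphi_t-\tilde\bphi_t\|_\Gamma^2\leq r_\phi\eps_n^2$.

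\begin{remark}
The first bound in \eqref{eq:main} is asymptotically attained. If $r=1$, $\bpsi_t=\mathbf{0}$ and $\bGam^\xi=\sigma^2\bI_n$, the error covariance is $\eps_n(1+\eps_n)^{-1}\bGam^\chi$. Its trace tends to $\sigma^2$, so mean square convergence of the whole vector in the Euclidean norm is not to be expected.
\end{remark}

\section{The scope of the cross-sectional filter \label{sec:scope}}

Nothing in this section is used to prove Proposition \ref{prop:2}. Its purpose is to show that no case has been lost by imposing \eqref{eq:R}, and to describe what happens when \eqref{eq:R} fails.

\subsection{Necessity of the rank condition}

Let the $r\times1$ vector $\bF_t$ be an orthonormal basis of the span of the $\chi_{it}$. Then $\bchi_t=\bL\bF_t$, where the rows $\bell_i'$ of $\bL$ do not depend on $n$. Conversely, $\bF_t$ is a fixed linear transformation of finitely many of the $\chi_{it}$. Apply the same transformation to the $\phi_{it}$ and to the $\psi_{it}$, and call the results $\bG_t$ and $\bH_t$, so that $\bF_t=\bG_t+\bH_t$. The vectors $\bphi_t-\bL\bG_t$ and $\bpsi_t-\bL\bH_t$ are orthogonal and sum to zero, so both vanish. Thus, with $\bC=\Var(\bG_t)$,
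\begin{equation}\label{eq:C}
\bphi_t=\bL\bG_t,\qquad \bGam^\phi=\bL\bC\bL',\qquad \bGam^\psi=\bL(\bI_r-\bC)\bL'.
\end{equation}
The matrix $\bC$ does not depend on $n$ and satisfies $\mathbf{0}\leq\bC\leq\bI_r$. Its eigenvalues $c_1\geq\cdots\geq c_r$ are the low-pass shares of the variances of suitably rotated factors.

\begin{proposition}\label{prop:3}
Under Assumptions \ref{ass:1} and \ref{ass:2}, for every $n\times n$ matrix $\bB$,
\begin{equation}\label{eq:lower}
\Var(\bphi_t-\bB\bx_t)\geq\bL(\bC-\bC^2)\bL'.
\end{equation}
Furthermore, the following statements are equivalent:
\begin{description}
\item[(i)] $\tilde\phi_{it}\to\phi_{it}$ in probability, for every $i$;
\item[(ii)] $\bC^2=\bC$;
\item[(iii)] condition \eqref{eq:R} holds;
\item[(iv)] $\mu^\phi_{r_\phi+1}$ and $\mu^\psi_{r_\psi+1}$ are bounded in $n$.
\end{description}
\end{proposition}
\begin{proof}
Given in Appendix \ref{app:3}.
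\end{proof}

The link between idempotency and the additivity of ranks is the one familiar from Cochran (1934). Here it says that, after a rotation, every factor must be entirely low-pass or entirely high-pass.

In GLP's construction, $\bphi_t$ has spectral density $w(\theta)\bSig^\chi(\theta)$, where $\bSig^\chi(\theta)$ is the spectral density of $\bchi_t$. The weight $w$ is either a smooth decreasing function of $|\theta|$ or its ideal limit, the indicator of $|\theta|<\theta_c$.\footnote{GLP also display a formula for $\bGam^\phi$ in terms of the dynamic eigenvalues of $\bx_t$. We regard it as a finite $n$ proxy and use their definition of the process $\bphi_t$. The bound \eqref{eq:lower} applies equally to estimators built from the proxy.} They also let the factors follow a vector autoregression, which makes $\bSig^\chi(\theta)$ rational in $e^{-\imath\theta}$. This is incompatible with \eqref{eq:R}.

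\begin{proposition}\label{prop:4}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold. Suppose that $\bchi_t$ has a rational spectral density and that $\bphi_t$ has spectral density $w(\theta)\bSig^\chi(\theta)$, where $0\leq w\leq1$ and neither $w$ nor $1-w$ vanishes almost everywhere. Then $0<c_j<1$ for all $j$. For every $i$ with $\Var(\chi_{it})>0$, $\tilde\phi_{it}$ fails to converge to $\phi_{it}$ in probability.
\end{proposition}
\begin{proof}
Given in Appendix \ref{app:4}.
\end{proof}

The estimator nevertheless has a meaningful limit, which the same least squares bound identifies. We put $c_{r+1}=0$.

\begin{proposition}\label{prop:5}
Under Assumptions \ref{ass:1} and \ref{ass:2}, $\bM\to\diag(c_1,\ldots,c_{r_\phi})$. Suppose also that $c_{r_\phi}>c_{r_\phi+1}$, and let $\bPi$ be the orthogonal projector on the span of the $r_\phi$ leading eigenvectors of $\bC$. Then, for every $i$, $\tilde\phi_{it}$ converges in mean square to $\bell_i'\bC\bPi\bF_t$, the linear projection of $\phi_{it}$ on $\bPi\bF_t$.
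\end{proposition}
\begin{proof}
Given in Appendix \ref{app:5}.
\end{proof}

\subsection{Two illustrations}

Let the $\xi_{it}$ be independent $N(0,1/2)$ variables, and let $F_{1t}$ and $F_{2t}$ be orthonormal and independent of them. Set $\chi_{it}=F_{2t}/\sqrt2$ if $i$ is a multiple of 3, and $\chi_{it}=F_{1t}/\sqrt2$ otherwise. There are $n_1=n-\lfloor n/3\rfloor$ series loading on $F_{1t}$ and $n_2=\lfloor n/3\rfloor$ loading on $F_{2t}$. The nonzero eigenvalues of $\bGam^\chi$ are $n_1/2>n_2/2$, and $r=2$.

\begin{example}[A counterexample to the literal statement]
Let $(F_{1t},F_{2t})'$ be Gaussian white noise. Then $\bSig^\chi(\theta)=\bGam^\chi/2\pi$, and all the conditions in GLP's Assumption 1 hold, with two common shocks. We have $\bGam^\phi=c\,\bGam^\chi$ and $\bGam^\psi=(1-c)\bGam^\chi$, where $c=(2\pi)^{-1}\int_{-\pi}^\pi w(\theta)\,d\theta\in(0,1)$. Hence their Assumption 2 holds with $r_\phi=r_\psi=1$.

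The vector $\bz_1$ is proportional to the indicator of the first group of series, and $m_1=cn_1/(n_1+1)$. Thus $\bar\phi_{1t}$ is the average of that group and $\tilde\phi_{1t}=m_1\bar\phi_{1t}$, so that in mean square
$$\bar\phi_{1t}\to\chi_{1t},\qquad \tilde\phi_{1t}\to c\,\chi_{1t},\qquad\text{whereas}\quad \Var(\phi_{1t}-c\,\chi_{1t})=c(1-c)/2.$$
Both assertions of GLP's Proposition 4 fail. For the ideal filter with $\theta_c=\pi/6$, the limiting error variance is five sixths of $\Var(\phi_{1t})$.
\end{example}

\begin{example}[A model satisfying the rank condition]
Let $F_{1t}$ and $F_{2t}$ be the ideal low-pass and high-pass parts of a single white noise, rescaled to unit variance. Then $\bSig^\chi(\theta)$ has rank one, and its nonzero eigenvalue is proportional to $n_1$ for $|\theta|<\theta_c$ and to $n_2$ for $|\theta|>\theta_c$. GLP's Assumptions 1 and 2 hold, with one common shock and $r_\phi=r_\psi=1$, although the factors have no finite autoregressive representation. With the ideal weight $w$ we have $\bC=\diag(1,0)$, and Proposition \ref{prop:2} applies with $\eps_n=1/n_2$.
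\end{example}

\section{Conclusions \label{sec:concl}}

The consistency of the cross-sectional low-pass filter follows from the optimality of linear projection and the variance formula for least squares. The argument applies whenever the factors separate into a low-pass and a high-pass group, and in no other case is the filter consistent. With autoregressive factors, the smooth generalized principal components estimate a projection of the low-pass component on the current factors. Such a projection may well be a useful indicator, and our results do not bear on GLP's empirical findings. Its distance from the target, however, does not vanish as series are added.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Altissimo, F., Cristadoro, R., Forni, M., Lippi, M., and Veronese, G. (2010). New Eurocoin: tracking economic growth in real time. \emph{Review of Economics and Statistics}, 92, 1024--1034.
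\item Barigozzi, M., Fresoli, D., and Ruiz, E. (2026). Mean square errors of factors extracted using principal components, linear projections, and Kalman filter. arXiv:2601.04087.
\item Baxter, M., and King, R. G. (1999). Measuring business cycles: approximate band-pass filters for economic time series. \emph{Review of Economics and Statistics}, 81, 575--593.
\item Chamberlain, G., and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. \emph{Econometrica}, 51, 1281--1304.
\item Christiano, L. J., and Fitzgerald, T. J. (2003). The band pass filter. \emph{International Economic Review}, 44, 435--465.
\item Cochran, W. G. (1934). The distribution of quadratic forms in a normal system, with applications to the analysis of covariance. \emph{Proceedings of the Cambridge Philosophical Society}, 30, 178--191.
\item Eckart, C., and Young, G. (1936). The approximation of one matrix by another of lower rank. \emph{Psychometrika}, 1, 211--218.
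\item Forni, M., Hallin, M., Lippi, M., and Reichlin, L. (2005). The generalized dynamic factor model: one-sided estimation and forecasting. \emph{Journal of the American Statistical Association}, 100, 830--840.
\item Giovannelli, A., Lippi, M., and Proietti, T. (2023). Band-pass filtering with high-dimensional time series. arXiv:2305.06618.
\item Izenman, A. J. (1975). Reduced-rank regression for the multivariate linear model. \emph{Journal of Multivariate Analysis}, 5, 248--264.
\item Krijnen, W. P. (2004). Convergence in mean square of factor predictors. \emph{British Journal of Mathematical and Statistical Psychology}, 57, 311--326.
\item Schneeweiss, H., and Mathes, H. (1995). Factor analysis and principal components. \emph{Journal of Multivariate Analysis}, 55, 105--124.
\end{list}

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:1} \label{app:1}}

The variables $p_j=\bz_j'\bx_t$, $j=1,\ldots,n$, are an orthonormal basis of the span of $\bx_t$, and $\E(\bphi_tp_j)=\bGam^\phi\bz_j=m_j\bGam^x\bz_j$. The projection of $\bphi_t$ on $\bx_t$ is therefore $\sum_{j=1}^n m_j\bGam^x\bz_jp_j$. Its first $r_\phi$ terms add up to $\tilde\bphi_t=\bGam^\phi\bZ\bZ'\bx_t$, which proves a). If $\rank\bGam^\phi\leq r_\phi$, the remaining $m_j$ are zero, which proves b).

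Part c) is not needed for consistency. Write $k=r_\phi$, $\bU=[\bz_1,\ldots,\bz_n]$, $\bD=\diag(m_1,\ldots,m_n)$ and $\bN=\bU'\bB\bGam^x\bU$, so that $\rank\bN\leq k$. Since $\bU\bU'=(\bGam^x)^{-1}$, the matrix in c) is similar to
$$\bOm=\bU'\Var(\bphi_t-\bB\bx_t)\bU=\bD-\bD^2+(\bD-\bN)(\bD-\bN)'.$$
For $\tilde\bphi_t$ we have $\bN=\diag(m_1,\ldots,m_k,0,\ldots,0)$. Then $\bOm$ is diagonal, with entries $m_j-m_j^2$ for $j\leq k$ and $m_j$ for $j>k$.

For general $\bN$, let $\bP$ be the orthogonal projector on its column space. In the Frobenius norm,
$$\|\bD-\bN\|^2\geq\|(\bI_n-\bP)\bD\|^2=\sum_j m_j^2(1-P_{jj})\geq\sum_{j>k}m_j^2,$$
because $0\leq P_{jj}\leq1$ and $\sum_jP_{jj}\leq k$. This settles the trace. Next, $\bOm\geq\bD-\bD^2$. Also, some unit vector $\bv$ supported on the first $k+1$ coordinates satisfies $\bN'\bv=\mathbf{0}$, and then $\bv'\bOm\bv=\bv'\bD\bv\geq m_{k+1}$. So the largest eigenvalue of $\bOm$ is at least $\max\{m_{k+1},\max_j(m_j-m_j^2)\}$, which is the value attained by $\tilde\bphi_t$. \qed

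\subsection{Proof of Proposition \ref{prop:2} \label{app:2}}

By \eqref{eq:R} we can write $\bphi_t=\bLam_1\bff_{1t}$ and $\bpsi_t=\bLam_2\bff_{2t}$, where $\bff_{1t}$ and $\bff_{2t}$ are orthonormal bases of the spans of $\bphi_t$ and $\bpsi_t$, of dimensions $r_\phi$ and $r_\psi$. As $\bphi_t$ and $\bpsi_t$ are orthogonal, the stacked vector $\bff_t=(\bff_{1t}',\bff_{2t}')'$ is orthonormal. With $\bLam=[\bLam_1,\bLam_2]$,
$$\bx_t=\bLam\bff_t+\bxi_t,\qquad \bLam\bLam'=\bGam^\chi.$$
Since $\bLam$ has exactly $r$ columns, the eigenvalues of $\bLam'\bLam$ are $\mu_1^\chi,\ldots,\mu_r^\chi$. The least squares estimator $\hat\bff_t=(\bLam'\bLam)^{-1}\bLam'\bx_t$ thus satisfies
\begin{equation}\label{eq:ols}
\Var(\bff_t-\hat\bff_t)=(\bLam'\bLam)^{-1}\bLam'\bGam^\xi\bLam(\bLam'\bLam)^{-1}\leq\mu_1^\xi(\bLam'\bLam)^{-1}\leq\eps_n\bI_r.
\end{equation}
Let $\hat\bff_{1t}$ be its first $r_\phi$ entries. The vector $\bLam_1\hat\bff_{1t}$ is linear in $\bx_t$, so Proposition \ref{prop:1}.b gives
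$$\Var(\bphi_t-\tilde\bphi_t)\leq\Var\{\bLam_1(\bff_{1t}-\hat\bff_{1t})\}\leq\eps_n\bLam_1\bLam_1'=\eps_n\bGam^\phi.$$

For $j\leq r_\phi$, evaluate both sides as quadratic forms at $\bz_j$. By \eqref{eq:mse} the result is $m_j-m_j^2\leq\eps_nm_j$. Since $m_j>0$ by \eqref{eq:R}, we get $0\leq1-m_j\leq\eps_n$. Hence $\bM\to\bI_{r_\phi}$ and, using $\bZ\bZ'\leq\sum_{j=1}^n\bz_j\bz_j'=(\bGam^x)^{-1}$,
$$\Var(\bar\bphi_t-\tilde\bphi_t)=\bGam^x\bZ(\bI_{r_\phi}-\bM)^2\bZ'\bGam^x\leq\eps_n^2\bGam^x.$$
The diagonal entries of $\bGam^\phi$ and $\bGam^x$ are at most one, which gives the uniform convergence. \qed

\subsection{Proof of Proposition \ref{prop:3} \label{app:3}}

Let $\bd_t=\bL(\bG_t-\bC\bF_t)$. Its entries $d_{it}$ do not depend on $n$. Since $\E(\bG_t\bF_t')=\bC$, the vector $\bd_t$ is orthogonal to $\bF_t$ and has covariance $\bL(\bC-\bC^2)\bL'$. It is also orthogonal to $\bxi_t$, and hence to $\bx_t$. The decomposition $\bphi_t-\bB\bx_t=\bd_t+(\bL\bC\bF_t-\bB\bx_t)$ is therefore orthogonal, and \eqref{eq:lower} follows.

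\emph{(i) implies (ii).} Fix $i$ and put $e_n=\phi_{it}-\tilde\phi_{it}$. The decomposition above gives $\E(d_{it}e_n)=\E(d_{it}^2)$. Also $\E(e_n^2)\leq1$, because $e_n$ is a projection residual. For every $\delta>0$, the Cauchy--Schwarz inequality yields
$$\E(d_{it}^2)\leq\delta\E|d_{it}|+\big[\E\{d_{it}^2\,\mathbf{1}(|e_n|>\delta)\}\big]^{1/2}.$$
If $e_n\to0$ in probability, the last term tends to zero, as $d_{it}^2$ is integrable. Letting $\delta\to0$, we obtain
\begin{equation}\label{eq:zero}
\bell_i'(\bC-\bC^2)\bell_i=\E(d_{it}^2)=0.
\end{equation}
Under (i) this holds for all $i$. The $\bell_i$ span $\mathbb{R}^r$ and $\bC-\bC^2\geq\mathbf{0}$, so $\bC^2=\bC$.

\emph{(ii) implies (iii).} As $\bL$ has full column rank, \eqref{eq:C} shows that $\bGam^\phi$ and $\bGam^\psi$ have the ranks of $\bC$ and $\bI_r-\bC$. By Assumption \ref{ass:2} these are at least $r_\phi$ and $r_\psi$. Under (ii) they sum to $r=r_\phi+r_\psi$, so \eqref{eq:R} holds.

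\emph{(iii) implies (i)} by Proposition \ref{prop:2}, and it trivially implies (iv).

\emph{(iv) implies (iii).} Write $\bC=\bR\bR'$, with $\bR$ of full column rank. The nonzero eigenvalues of $\bGam^\phi$ are the eigenvalues of $\bR'\bL'\bL\bR\geq\mu_r^\chi\bR'\bR$, and so they all diverge. Hence (iv) forces $\rank\bC\leq r_\phi$, and in the same way $\rank(\bI_r-\bC)\leq r_\psi$. Assumption \ref{ass:2} gives the reverse inequalities. \qed

\subsection{Proof of Proposition \ref{prop:4} \label{app:4}}

Let $\bv\in\mathbb{R}^r$ be a unit vector, and let $s(\theta)$ be the spectral density of $\bv'\bF_t$. It is rational, because $\bv'\bF_t$ is a finite linear combination of the $\chi_{it}$. It integrates to one, so it is positive except at finitely many frequencies. The same combination of the $\phi_{it}$ is $\bv'\bG_t$, whence
$$\bv'\bC\bv=\int_{-\pi}^\pi w(\theta)s(\theta)\,d\theta\in(0,1).$$
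Thus $0<c_j<1$ for all $j$, and $\bC-\bC^2$ is positive definite. Convergence in probability for series $i$ would imply \eqref{eq:zero}, and hence $\bell_i=\mathbf{0}$. \qed

\subsection{Proof of Proposition \ref{prop:5} \label{app:5}}

The projection of $\bF_t$ on $\bx_t$ is $\tilde\bF_t=\bL'(\bGam^x)^{-1}\bx_t$. Its error covariance is $\bI_r-\bJ$, where $\bJ=\bL'(\bGam^x)^{-1}\bL$. The bound \eqref{eq:ols}, applied to $\bx_t=\bL\bF_t+\bxi_t$, gives $\mathbf{0}\leq\bI_r-\bJ\leq\eps_n\bI_r$. So $\tilde\bF_t\to\bF_t$ in mean square, and $\bQ=\bC^{1/2}\bJ\bC^{1/2}\to\bC$. By \eqref{eq:C}, $\bQ$ and $(\bGam^x)^{-1}\bGam^\phi$ have the same nonzero eigenvalues, and therefore $m_j\to c_j$ for $j\leq r$.

By Assumption \ref{ass:2}, $\bM$ is invertible for large $n$. The matrix $\bV=\bC^{1/2}\bL'\bZ\bM^{-1/2}$ satisfies
$$\bV'\bV=\bI_{r_\phi},\qquad \bL\bC^{1/2}\bV=\bGam^x\bZ\bM^{1/2},\qquad \bQ\bV=\bV\bM.$$
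The first and third identities show that $\bV\bV'$ projects on the span of $r_\phi$ leading eigenvectors of $\bQ$. Since $\bQ\to\bC$ and $c_{r_\phi}>c_{r_\phi+1}$, it follows that $\bV\bV'\to\bPi$. The second identity gives $\tilde\bphi_t=\bL\bC^{1/2}\bV\bV'\bC^{1/2}\tilde\bF_t$. Hence $\tilde\phi_{it}\to\bell_i'\bC\bPi\bF_t$ in mean square. This limit is the stated projection, because $\E(\phi_{it}\bF_t')=\bell_i'\bC$ and $\Var(\bF_t)=\bI_r$. \qed

\end{document}
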